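# THE STOCHASTIC PRIZE-COLLECTING STEINER TREE PROBLEM: A COUNTEREXAMPLE, AND CONSTANT RATIOS FOR PROPORTIONAL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Sheng, Sun, Du and Zhang state that a primal-dual algorithm has ratio 3 for the two-stage finite-scenario stochastic prize-collecting Steiner tree problem. This theorem is false, so it has no proof, simpler or otherwise. We show that the algorithm has unbounded ratio on stars, and that no polynomial-time algorithm has a constant ratio unless P = NP. We then give a short proof of a restricted replacement. Suppose that the edge costs in each scenario are a multiple of the first-stage costs. Then a randomized sampling algorithm has expected ratio 3 if some optimal solution serves every client, and a variant has expected ratio 4.53 for arbitrary penalties.

*2020 Mathematics Subject Classification.* 90C27, 68W25.

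*Key words and phrases.* Prize-collecting Steiner tree, stochastic optimization, approximation algorithm, counterexample, boosted sampling.

## 1. Introduction

The Steiner tree problem asks for a cheapest tree connecting given terminals in a graph with nonnegative edge costs. The minimum spanning tree heuristic has ratio 2. Byrka et al. [4] reached $\ln 4+\varepsilon<1.39$, and a recent preprint of Li et al. [13] gives 1.288.

In the prize-collecting version, a terminal may be left out at the price of a penalty. Bienstock et al. [3] obtained a constant ratio by rounding a linear program. Goemans and Williamson [9] obtained ratio 2 by the primal-dual method, and Ahmadi et al. [2] improved this to 1.79.

In the two-stage stochastic version, some edges are bought before the terminals are known, and the rest after a random scenario is revealed. If edge costs may vary freely between scenarios, even spanning trees [7] and shortest paths [14] are hard to approximate. Constant ratios are known for *proportional* costs, where a scenario multiplies all edge costs by one inflation factor. Table 1 lists results for the rooted problem, with $\alpha$ denoting the ratio of a Steiner tree algorithm.

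| Source | Further assumptions | Ratio |
|---|---|---|
| Gupta, Ravi and Sinha [11] | no penalties | 40 |
| Gupta, Pál, Ravi and Sinha [10] | no penalties, common inflation factor | $2+\alpha$, originally 3.55 |
| Theorem 3.2(a) | some optimum serves every client | 3, in expectation |
| Theorem 3.2(b) | none | 4.53, in expectation |

TABLE 1. Guarantees for proportional costs

Sun et al. [15] study the stochastic prize-collecting Steiner tree problem (SPCSTP) with unrestricted scenario costs. Their Theorem 3.1 asserts that their Algorithm 1 has ratio 3. We refute this with an instance on 12 vertices, and we show that no other polynomial-time algorithm can take its place unless P = NP.

Our positive result is not a proof of their statement. It uses a different, randomized algorithm and assumes proportional costs, and its ratio 3 needs a further assumption on the penalties. Even so, for explicitly listed scenarios without penalties, it improves on $2+\alpha$, the best earlier bound we know.

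The ingredients have the following origins.

- The hardness proof adapts the set cover reduction of Flaxman, Frieze and Krivelevich [7], in the form given in [12].
- The algorithm is the boosted sampling of [10]. The idea of comparing a new scenario with a sampled one also comes from there.
- Moats are the usual dual objects of [9]. Ahmadi et al. [1, 2] distinguish moats that an optimum crosses once from those it crosses more often, and a weighted form of this distinction appears in [13, Lemma 5.6].
- For single-sink rent-or-buy, essentially the case of one client per scenario, Eisenbrand et al. [6] already obtained a ratio below 3 by sampling.
- Penalties are handled by the threshold rounding of [3], with the random threshold of Goemans [8].

The step that we have not found in earlier work is Lemma 3.5, which bounds the second stage for arbitrary client sets.

Section 2 defines the problem and the algorithms. Section 3 states and proves the results, and Section 4 concludes.

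## 2. Stochastic prize-collecting Steiner tree problem

### 2.1. Introduction of the problem

The input is a connected graph $G=(V,E)$, a root $r$, first-stage edge costs $c^0$, and an explicit list of $m$ scenarios. Table 2 gives the notation. All data are nonnegative rationals.

| Symbol | Meaning |
|---|---|
| $p_k$ | probability of scenario $k$ |
| $c^k_e$ | cost of edge $e$ in scenario $k$ |
| $D_k\subseteq V\setminus\{r\}$ | clients of scenario $k$ |
| $h_k(v)$ | penalty of client $v$ in scenario $k$ |
| $\delta(S)$ | edges with exactly one end in $S$ |
| $f(A)$ | $\sum_{a\in A}f_a$, for a vector $f$ |

TABLE 2. Notation

A solution consists of edge sets $E_0,E_1,\dots,E_m$. A client of scenario $k$ is *served* if $E_0\cup E_k$ connects it to $r$. If $U_k$ is the set of unserved clients, the solution costs

$$c^0(E_0)+\sum_{k=1}^m p_k\big(c^k(E_k)+h_k(U_k)\big).$$

Let $OPT$ be the minimum cost. It is at least the value of the relaxation

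$$
\begin{aligned}
\min\quad & c^0\cdot x^0+\sum_{k=1}^m p_k\Big(c^k\cdot x^k+\sum_{v\in D_k}h_k(v)z_{kv}\Big) && (LP)\\
\text{s.t.}\quad & x^0(\delta(S))+x^k(\delta(S))+z_{kv}\ge 1 && \forall k,\ S\subseteq V\setminus\{r\},\ v\in S\cap D_k,\\
& x,z\ge 0 .
\end{aligned}
$$

The constraints can be separated by minimum cut computations, so $(LP)$ is solvable in polynomial time.

This is the problem described in words in [15]. The integer program printed there also constrains sets that contain no client. The difference disappears when every non-root vertex is a client, as is the case in Theorem 3.1(b).

### 2.2. The primal-dual algorithm

Algorithm 1 of [15] maintains a dual variable $y^k_S\ge0$ for each scenario $k$ and each set $S\not\ni r$. These variables obey the edge constraints

$$\sum_{k}\ \sum_{S:\,e\in\delta(S)}y^k_S\le c^0_e, \tag{1}$$

$$\sum_{S:\,e\in\delta(S)}y^k_S\le p_kc^k_e, \tag{2}$$

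and the penalty constraints $\sum_{S\subseteq T}y^k_S\le p_kh_k(T)$ for $T\subseteq D_k$. The printed dual omits the condition $e\in\delta(S)$, although the analysis in [15] uses it. Our counterexample works with or without that condition.

We need only three properties of the algorithm, none of which depends on how it breaks ties.

- **(P1)** Starting from zero, it raises the variables $y^k_{\{v\}}$, $v\in D_k$, at equal rates until some constraint is tight.
- **(P2)** The variables never decrease and always remain feasible.
- **(P3)** It buys an edge $e$ in scenario $k$ only if (2) is tight for $e$ and $k$.

### 2.3. The sampling algorithm

The costs are *proportional* if $c^0=c$ and $c^k=\sigma_kc$ for numbers $\sigma_k\ge0$. In that case put $w_k=p_k\sigma_k$, and let $d$ be the shortest-path distance for $c$.

For $X,Y\subseteq V$ with $Y\neq\emptyset$, take the complete graph on $X\cup Y$ with lengths $d$, and reset the lengths within $Y$ to zero. Let $\operatorname{mst}(X\mid Y)$ be the length of its minimum spanning tree. To *join $X$ to $Y$* means to buy a shortest path for every edge of this tree that does not lie within $Y$. This connects each vertex of $X$ to $Y$, using edges of total $c$-cost at most $\operatorname{mst}(X\mid Y)$.

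We use one published algorithm as a subroutine: a Steiner tree of cost at most $7/5$ times the minimum can be found in polynomial time [4].

**Algorithm 2: Sampling algorithm, variants A and B**

**Step 0. (Choosing the clients.)**

- Variant A: put $L_k=D_k$ and $t=5/7$.
- Variant B: compute an optimal solution $(x,z)$ of $(LP)$ and draw $\theta$ uniformly from $[7/9,1]$. Put $L_k=\{v\in D_k:1-z_{kv}\ge\theta\}$ and $t=1$.

**Step 1. (Sampling.)** Put each scenario $k$ into a set $K$ independently, with probability $s_k=\min\{1,tw_k\}$. For any set $J$ of scenarios, write $Z_J=\{r\}\cup\bigcup_{k\in J}L_k$.

**Step 2. (First stage.)**

- Variant A: buy a $7/5$-approximate Steiner tree on $Z_K$.
- Variant B: join $Z_K$ to $\{r\}$.

**Step 3. (Second stage.)** In scenario $k$, join $L_k$ to $Z_K$.

Both variants run in polynomial time and serve every client in $L_k$.

## 3. The analysis of the algorithms

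**Theorem 3.1.**

*(a) Algorithm 1 of [15] has unbounded approximation ratio, even on stars with unit first-stage costs and second-stage costs equal to 2.*

*(b) Unless P = NP, no polynomial-time algorithm has a constant ratio for the SPCSTP with unrestricted scenario costs. This holds even if every non-root vertex is a client in every scenario.*

**Theorem 3.2.** *Suppose that the costs are proportional.*

*(a) If some optimal solution serves every client, variant A of Algorithm 2 has expected cost at most $3\,OPT$.*

*(b) For arbitrary penalties, variant B has expected cost at most $4.53\,OPT$.*

The assumption in (a) holds, for example, if $h_k(v)\ge\sigma_kd(r,v)$ for every client. Any unserved client can then be connected in the second stage without increasing the cost.

We prove the negative result first. For the positive result, we express the second-stage cost as a count of moats that belong to a single sampled scenario. We then charge those moats to the edges of an optimal solution.

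**Proof of Theorem 3.1.** (a) Let $n\ge2$, and take a star with centre $u$ and leaves $r,v_1,\dots,v_n$. There are $n$ scenarios, given by

$$c^0\equiv1,\qquad c^k\equiv2,\qquad p_k=1/n,\qquad D_k=\{u,v_k\},\qquad h_k\equiv n .$$

Buying $ru$ in the first stage and $uv_k$ in scenario $k$ shows that $OPT\le3$.

Suppose the $2n$ variables in (P1) have reached the value $\rho$. The left side of (1) is $(n+1)\rho$ for each edge $uv_j$, and $n\rho$ for $ru$. The left side of (2) is at most $2\rho$, and its right side is $2/n$. The penalty constraints are slack while $\rho<1$. Hence the first event occurs at $\rho=1/(n+1)$. At that moment (1) is tight for every edge $uv_j$, and every constraint (2) is slack. If the condition $e\in\delta(S)$ is omitted, the same happens at $\rho=1/(2n)$.

Every variable that occurs in (2) for an edge also occurs in (1) for that edge. By (P2), the constraints (2) for $uv_j$ therefore stay slack forever. By (P3), $uv_j$ is never bought in the second stage.

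So for each $j$, the output either buys $uv_j$ in the first stage at cost 1, or pays the expected penalty $p_jh_j(v_j)=1$. Its cost is at least $n$, and its ratio is at least $n/3$. Taking $n=10$ refutes the ratio 3.

(b) Unless P = NP, set cover has no polynomial-time algorithm with a constant ratio [5]. Given sets $A_1,\dots,A_n$ that cover $\{1,\dots,m\}$, put $X_k=\{j:k\in A_j\}$. Take the complete graph on $\{r,1,\dots,n\}$, with the following data.

- In the first stage, each edge $rj$ costs 1 and every other edge costs $n$.
- Scenario $k$ has probability $1/m$. In it, the edges of $\delta(X_k)$ cost $mn$ and all other edges are free.
- Every non-root vertex is a client in every scenario, with penalty $mn$.

A cover $J$ gives a solution of cost $|J|$: buy the edges $rj$, $j\in J$, in the first stage, and all free edges in each scenario.

Conversely, consider a solution of cost less than $n$. It pays no penalty, buys only edges $rj$ in the first stage, and buys no edge of $\delta(X_k)$ in scenario $k$. Since $X_k$ must be connected to $r$, the set $\{j:rj\in E_0\}$ meets every $X_k$. It is thus a cover whose size is at most the cost. For a solution of cost at least $n$, the cover consisting of all sets has this property. The reduction therefore preserves approximation ratios. □

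The star also locates the error in [15]. In scenario $k$, the vertices $v_j$ with $j\ne k$ are inactive leaves. Their edges cannot be pruned, because other scenarios need them, so Lemma 3.5 of [15] fails. With these edges bought, inequality (4) of [15] has left side at least $n^2+n$ in the first iteration, and right side $4n$.

From now on the costs are proportional. For a nonempty set $Z\subseteq V$ and $\rho>0$, link two points of $Z$ if their distance is at most $2\rho$. Each connected component $C$ of the resulting graph defines a *moat* $\{v\in V:d(v,C)\le\rho\}$. Let $\mathcal M_\rho(Z)$ be the family of these moats. By the triangle inequality they are pairwise disjoint, and the moat of $C$ meets $Z$ exactly in $C$.

**Lemma 3.3.** *Let $Z=X\cup Y$ with $Y\ne\emptyset$, and let $g\in\mathbb R^E_{\ge0}$. Then*

$$\operatorname{mst}(X\mid Y)=2\int_0^\infty\big|\{B\in\mathcal M_\rho(Z):B\cap Y=\emptyset\}\big|\,d\rho, \tag{3}$$

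$$\int_0^\infty\sum_{B\in\mathcal M_\rho(Z)}g(\delta(B))\,d\rho\le c\cdot g. \tag{4}$$

*Proof.* In the complete graph defining $\operatorname{mst}(X\mid Y)$, consider the components formed by the edges of length at most $\ell$. One contains $Y$, and the others correspond to the moats of radius $\ell/2$ that miss $Y$. By Kruskal's algorithm, the number of these other components equals the number of tree edges longer than $\ell$. Integrating over $\ell$ gives (3).

For (4), fix an edge $e=uv$. Put $a=d(u,Z)$, $b=d(v,Z)$ and $\mu=(a+b+c_e)/2$. Since $|a-b|\le c_e$, we have $\mu\ge\max\{a,b\}$.

If $\rho\ge\mu$, the points of $Z$ nearest to $u$ and to $v$ are within distance $2\rho$. Then $u$ and $v$ share a moat, and $e$ leaves no moat. For $\rho<\mu$, the vertex $u$ lies in at most one moat, and in none if $\rho<a$. The same holds for $v$ with $b$. So the coefficient of $g_e$ on the left of (4) is at most $(\mu-a)+(\mu-b)=c_e$. □

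Fix the outcome of Step 0. Given $K$, call a vertex set *private to $k\in K$* if it meets $L_k$ and misses $Z_{K\setminus\{k\}}$. A set is private to at most one scenario. Call $g\in\mathbb R^E_{\ge0}$ *admissible for $K$* if

$$g(\delta(B))\ge1-s_k\quad\text{whenever $B$ is private to some } k\in K .$$

**Lemma 3.4.** *If a vector $g$ admissible for $K$ is chosen for every outcome $K$, then*

$$\mathbb E\Big[\sum_k w_k\,c(E_k)\Big]\le\frac2t\,\mathbb E[c\cdot g].$$

*Proof.* Put $M_k=\operatorname{mst}(L_k\mid Z_{K\setminus\{k\}})$, which is independent of the event $k\in K$. If $k\in K$, Step 3 buys nothing in scenario $k$. Otherwise $c(E_k)\le M_k$. Moreover $w_k(1-s_k)=s_k(1-s_k)/t$, both sides being zero if $s_k=1$. Hence

$$\mathbb E[w_kc(E_k)]\le w_k(1-s_k)\,\mathbb E[M_k]=\frac1t\,\mathbb E\big[\mathbf 1_{k\in K}(1-s_k)M_k\big].$$

Now fix $K$. For $k\in K$, equation (3) says that $M_k$ is twice the integral of the number of moats of $Z_K$ private to $k$. No moat is private to two scenarios, so admissibility and (4) give

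$$\sum_{k\in K}(1-s_k)M_k\le2\int_0^\infty\sum_{B\in\mathcal M_\rho(Z_K)}g(\delta(B))\,d\rho\le2\,c\cdot g .$$

Taking expectations completes the proof. □

**Lemma 3.5.** *For each $k$, let $F_k$ be a tree in $G$ that contains $L_k\cup\{r\}$ and has all its leaves in this set. The following vector is admissible for $K$:*

$$g_e=\begin{cases}0&\text{if $e$ lies in no $F_k$ with $k\in K$,}\\ 1-s_k/2&\text{if $k$ is the only scenario of $K$ with $e\in F_k$,}\\ 1/2&\text{otherwise.}\end{cases}$$

*Proof.* Let $B$ be private to $k$. It meets $L_k$ and misses $r$, so some edge $e\in F_k$ lies in $\delta(B)$. If no other sampled tree contains $e$, then $g_e\ge1-s_k$.

Otherwise $e\in F_j$ for some $j\in K\setminus\{k\}$. Extend $e$ to a path between two leaves of $F_j$. Both leaves belong to $Z_{K\setminus\{k\}}$, so they lie outside $B$. The path therefore has at least two edges in $\delta(B)$. Each has $g$-value at least $1/2$, so $g(\delta(B))\ge1$. □

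**Proof of Theorem 3.2.** (a) Take an optimal solution $E_0^*,\dots,E_m^*$ that serves every client. Let $F_k\subseteq E_0^*\cup E_k^*$ be a minimal tree containing $D_k\cup\{r\}$. For each edge $e$, put

$$\lambda_e=\sum_{k:\,e\in F_k}w_k,\qquad \tau_e=\sum_{k:\,e\in F_k}s_k\le t\lambda_e,\qquad P_e=\prod_{k:\,e\in F_k}(1-s_k)\le e^{-\tau_e}.$$

The optimum buys $e$ either in the first stage or in every scenario $k$ with $e\in F_k$. Hence

$$OPT\ge\sum_ec_e\min\{1,\lambda_e\}. \tag{5}$$

The union of the sampled trees connects $Z_K$, and it contains $e$ with probability $1-P_e$. So the expected first-stage cost is at most $\frac75\sum_ec_e(1-P_e)$.

Let $g$ be the vector of Lemma 3.5. Then $2g_e$ is the indicator that some sampled tree contains $e$, plus $1-s_k$ if $F_k$ is the only such tree. Thus

$$\mathbb E[2g_e]=1-P_e+\sum_{k:\,e\in F_k}(1-s_k)\,s_k\prod_{j\ne k:\,e\in F_j}(1-s_j)=1-P_e+\tau_eP_e .$$

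No penalty is paid, and $1/t=7/5$. By Lemma 3.4, the expected total cost is at most $\sum_ec_e\phi_e$, where

$$\phi_e=\tfrac75\big(2(1-P_e)+\tau_eP_e\big).$$

Since $1-P_e\le\tau_e$ and $P_e\le1$, we have $\phi_e\le\frac75\cdot3\tau_e\le3\lambda_e$. Since $P_e\le e^{-\tau_e}$ and $\max_{\tau}(\tau-2)e^{-\tau}=e^{-3}$, we also have

$$\phi_e=\tfrac75\big(2+(\tau_e-2)P_e\big)\le\tfrac75(2+e^{-3})<3 .$$

So $\phi_e\le3\min\{1,\lambda_e\}$, and (5) proves (a).

(b) Write the optimal value of $(LP)$ as $C+\Pi$, where $C=c\cdot x^0+\sum_kw_k\,c\cdot x^k$ and $\Pi$ is the penalty term. Fix $\theta$, and for each $K$ put

$$g=\frac1\theta\Big(x^0+\sum_{k\in K}x^k\Big).$$

If a set $B$ misses $r$ and contains some $v\in L_k$ with $k\in K$, then $g(\delta(B))\ge(1-z_{kv})/\theta\ge1$. In particular $g$ is admissible. The same inequality holds for every moat of $Z_K$ that misses $r$, so by (3) and (4) the first stage costs at most $2\,c\cdot g$.

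Since $s_k\le w_k$, we have $\mathbb E[c\cdot g]\le C/\theta$. By Lemma 3.4 with $t=1$, the two stages together cost at most $4C/\theta$ in expectation.

Finally, average over $\theta$. We have $\mathbb E[4/\theta]=18\ln(9/7)<4.53$. A client $v\in D_k$ is left out of $L_k$ with probability $\Pr[\theta>1-z_{kv}]\le\frac92z_{kv}$. The expected total cost is therefore at most $4.53\,C+4.5\,\Pi\le4.53\,OPT$. □

**Remark 3.6.** With an $\alpha$-approximate Steiner tree and any $t>0$, the proof of (a) gives $\phi_e=\alpha(1-P_e)+(1-P_e+\tau_eP_e)/t$. Under the same assumptions, the same two estimates bound the expected ratio by

$$\max\Big\{2+\alpha t,\ \ \alpha+\frac{1+e^{-2-\alpha t}}{t}\Big\}.$$

This is below 2.95 for $\alpha=1.39$ and $t=0.68$. It is below 2.87 for $t=0.67$ and the value $\alpha=1.288$ of [13].

## 4. Conclusion

The main theorem of [15] is false, and its ratio cannot be attained by any polynomial-time algorithm for unrestricted scenario costs unless P = NP. For proportional costs, sampling gives expected ratio 3 when some optimum serves every client, and 4.53 for arbitrary penalties. We have not settled whether ratio 3 is attainable for proportional costs with arbitrary penalties.

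## REFERENCES

[1] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade and M. Mahdavi, 2-approximation for prize-collecting Steiner forest, arXiv:2309.05172.

[2] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade and M. Mahdavi, Prize-collecting Steiner tree: A 1.79 approximation, arXiv:2405.03792.

[3] D. Bienstock, M. X. Goemans, D. Simchi-Levi and D. Williamson, A note on the prize collecting traveling salesman problem, *Mathematical Programming*, **59** (1993), 413–420.

[4] J. Byrka, F. Grandoni, T. Rothvoß and L. Sanità, Steiner tree approximation via iterative randomized rounding, *Journal of the ACM*, **60** (2013), 1–33.

[5] I. Dinur and D. Steurer, Analytical approach to parallel repetition, in *Proceedings of the 46th Annual ACM Symposium on Theory of Computing*, (2014), 624–633.

[6] F. Eisenbrand, F. Grandoni, T. Rothvoß and G. Schäfer, Connected facility location via random facility sampling and core detouring, *Journal of Computer and System Sciences*, **76** (2010), 709–726.

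[7] A. D. Flaxman, A. M. Frieze and M. Krivelevich, On the random 2-stage minimum spanning tree, *Random Structures and Algorithms*, **28** (2006), 24–36.

[8] M. X. Goemans, Combining approximation algorithms for the prize-collecting TSP, arXiv:0910.0553.

[9] M. X. Goemans and D. P. Williamson, A general approximation technique for constrained forest problems, *SIAM Journal on Computing*, **24** (1995), 296–317.

[10] A. Gupta, M. Pál, R. Ravi and A. Sinha, Sampling and cost-sharing: Approximation algorithms for stochastic optimization problems, *SIAM Journal on Computing*, **40** (2011), 1361–1401.

[11] A. Gupta, R. Ravi and A. Sinha, LP rounding approximation algorithms for stochastic network design, *Mathematics of Operations Research*, **32** (2007), 345–364.

[12] A. Kasperski and P. Zieliński, On the approximability of robust spanning tree problems, arXiv:1004.2891.

[13] A. Li, J. Zeng, I. Zhang and S. Zhang, An improved Steiner tree approximation algorithm, arXiv:2612.27841.

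[14] R. Ravi and A. Sinha, Hedging uncertainty: Approximation algorithms for stochastic optimization problems, *Mathematical Programming*, **108** (2006), 97–114.

[15] J. Sun, H. Sheng, Y. Sun, D. Du and X. Zhang, Approximation algorithm with constant ratio for stochastic prize-collecting Steiner tree problem, *Journal of Industrial and Management Optimization*, doi:10.3934/jimo.2021116.
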